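# Non-Parametric Path Analysis under Conditioning and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The d-separation criterion tells us which paths may carry an association between $X$ and $Y$ once a set $Z$ is observed, but not how much each path carries. For empty $Z$, Zhang and Bareinboim (2018) answered the quantitative question without parametric assumptions. We answer it for every $Z$. In a semi-Markovian structural causal model with an arbitrary diagram, we write $\mathrm{Cov}(X,Y\mid Z=z)$ as an exact finite sum over the paths that are open given $Z$, including those opened at colliders. When the likelihood of $z$ is positive, each term is a sum of expected products of non-negative weights, slopes of mechanisms, and one interaction coefficient per collider. No baseline treatment level is needed. We also obtain an identified version for Markovian diagrams, and a determinant formula that extends Wright's rule to partial covariances in every linear Gaussian model.

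## 1 INTRODUCTION

Most reported associations are conditional. Analysts stratify on covariates, and records enter a database only after some form of selection. Conditioning closes some pathways between a decision $X$ and an outcome $Y$ and opens others [Pearl, 2000]. To explain the association that remains, one needs the share of each open pathway.

Consider an audit of the relation between an applicant's group ($X$) and interview score ($Y$), carried out among applicants with the same final rating ($S$). In this *selection model*, the diagram has the edges $X\to Y$, $X\to S$ and $Y\to S$. If the mechanisms are linear with coefficients $\alpha$ and standard normal errors, then

$$\mathrm{Cov}(X,Y\mid s)=\underbrace{\frac{\alpha_{YX}}{\mathrm{Var}(S)}}_{X\to Y}+\underbrace{\frac{-\alpha_{SX}\alpha_{SY}}{\mathrm{Var}(S)}}_{X\to S\leftarrow Y}.\tag{1}$$

The second term belongs to a path that the tracing rule of Wright [1934] discards. We seek a counterpart of Eq. 1 for every diagram and conditioning set, without linearity.

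The closest result is Thm. 5 of Zhang and Bareinboim [2018]. Using path-specific counterfactuals [Pearl, 2001; Avin *et al.*, 2005], it splits the marginal covariance over the collider-free paths of a semi-Markovian model. Later work attributes spurious variation to exogenous variables [Plečko and Bareinboim, 2023], identifies or bounds effects along directed paths [Díaz, 2024; Levis and Bonvini, 2026], and attributes variance to nodes [Saarela and Karvanen, 2026]. These decompositions have no terms for paths through colliders.

Results that do treat colliders restrict the model. In linear models, partial covariances are ratios of sums over trek systems [Sullivant *et al.*, 2010]. They factorize along paths in singly-connected diagrams and in a larger special class [Peña, 2020a,b]. Jones and West [2005] give a path formula for undirected Gaussian graphs. Outside the linear case, collider bias has been worked out for particular small diagrams [Shahar and Shahar, 2017; Nguyen *et al.*, 2019].

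Three gaps thus remain. (1) To our knowledge, no non-parametric decomposition over d-connecting paths is available. (2) The terms of Zhang and Bareinboim depend on a baseline $x^*$ and lack Wright's product form. They can be negative for an edge whose effect is positive for every unit (Appendix 2.2). (3) Their identification, and their agreement with Wright's rule, were proved for one four-variable diagram.

Our contributions are: (1) a decomposition of $\mathrm{Cov}(X,Y\mid z)$ over the paths open given an arbitrary $Z$ (Thm. 4), with an extension to deterministic selection (Thm. 5); (2) a baseline-free product form for its constituents, which yields a sign rule (Thm. 3, Corol. 1); (3) identification results for all Markovian diagrams and closed forms for all linear Gaussian models (Thms. 6-7).

## 2 PRELIMINARIES

We work with a recursive structural causal model (SCM) $M$ [Pearl, 2000, Ch. 7]. It has finitely many real-valued variables, and its exogenous variables are mutually independent. Each endogenous variable is a measurable function of its parents, its *mechanism*, defined on the product of their domains. One of these parents is a *private noise*, an exogenous variable with no other child. $M$ is *Markovian* if there are no other exogenous variables, and *semi-Markovian* in general.

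The diagram $G$ displays the exogenous variables, so a bidirected edge appears as $V_i\leftarrow U\to V_j$. A *walk* may repeat nodes, while a *path* may not. Fix a set $Z=\{Z_1,\dots,Z_q\}$ of endogenous variables, a value $z$, and distinct endogenous $X,Y\notin Z$. A path is *open* given $Z$ if its non-colliders lie outside $Z$ and each collider lies in $Z$ or has a descendant there. $\Pi(X,Y|Z)$ is the set of open paths from $X$ to $Y$.

Let $L_i$ be the probability that the mechanism of $Z_i$ returns $z_i$, as a function of the parents of $Z_i$ other than its private noise. For continuous $Z_i$, use the density at $z_i$. Obtain $G_z$ from $G$ by deleting the private noises of $Z$ and all edges out of $Z$. Number the remaining exogenous variables $U_1,\dots,U_n$, with laws $P_1,\dots,P_n$.

For a *unit* $u=(u_1,\dots,u_n)$, let $X(u)$, $Y(u)$ and $L_i(u)$ be the values under $do(z)$. Put $\Lambda_i=\log L_i$ and $\Lambda=\sum_i\Lambda_i$. Given $u$, the $Z_i$ are generated in topological order from independent private noises, so $z$ has likelihood $e^{\Lambda(u)}$. On the event $Z=z$, the intervention $do(z)$ changes nothing. Hence

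$$\mathrm{Cov}(X,Y\mid z)=\mathrm{Cov}_\mu\big(X(u),Y(u)\big),\qquad \mu(du)\propto e^{\Lambda(u)}\prod_kP_k(du_k).\tag{2}$$

**Definition 1 (Regularity).** The pair $(M,z)$ is *regular* if:

- (R1) $\mathrm E\exp(|U_k|^\epsilon)<\infty$ for all $k$ and some $\epsilon>0$;
- (R2) the mechanisms have at most polynomial growth;
- (R3) each $L_i$ is positive and bounded, and $\log L_i$ has at most polynomial growth.

No smoothness or weak dependence is assumed. Linear Gaussian models are regular. So are models with bounded variables whose $L_i$ are bounded away from zero and infinity. For $Z=\emptyset$, the decompositions below need only square integrability of the counterfactuals they involve.

## 3 A COARSE DECOMPOSITION OF THE CONDITIONAL COVARIANCE

We first split the conditional covariance according to the exogenous variables that relay it. Proofs of all results are collected in Appendix 1.

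Without evidence, the $U_k$ are independent and can be resampled one at a time. This is the basis of the construction of Zhang and Bareinboim. Under $\mu$ they are dependent, and a change in one shifts the law of the others. Following these shifts step by step gives an infinite series, which can diverge even in Gaussian models [Malioutov *et al.*, 2006]. We use a finite index set instead, modeled on Gaussian elimination.

**Definition 2 (Admissible Word).** A word over $\{1,\dots,n\}$ is *admissible* if a smaller letter lies between any two equal letters. $\mathcal W_k$ is the set of admissible words with all letters at least $k$, including the empty word.

Thus $\mathcal W_{n+1}=\{\emptyset\}$, and each $\mathcal W_k$ is finite because

$$\mathcal W_k=\mathcal W_{k+1}\ \sqcup\ \{w'kw'':w',w''\in\mathcal W_{k+1}\}.\tag{3}$$

A *context of level $k$* is a product law $\xi$ for $(u_1,\dots,u_{k-1})$ in which each factor is supported on at most two points. For a function $F(u)$, let $F_\xi=\int F\,d\xi$, a function of $(u_k,\dots,u_n)$. Define the probability law

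$$\mu_\xi\propto e^{\Lambda_\xi}\prod_{j\ge k}P_j.$$

The only context of level 1 is the empty one, and it gives $\mu$.

**Definition 3 (Resampling Experiment).** For $w\in\mathcal W_k$ and $\xi$ of level $k$, the experiment $\mathcal E(w,\xi)$ runs as follows.

1. If $w$ is empty, return one unit drawn from $\xi\otimes\mu_\xi$.
2. If $w$ is non-empty and does not contain $k$, draw $A$ from the $u_k$-marginal of $\mu_\xi$ and run $\mathcal E(w,\xi\otimes\delta_A)$.
3. If $w=w'kw''$, draw $A,B$ from that marginal and $T_1,T_2$ uniformly from $[0,1]$, all independently. Attach $(A,B)$ to the letter $k$, and put $\xi^t=\xi\otimes(t\delta_A+(1-t)\delta_B)$. Run $\mathcal E(w',\xi^{T_1})$ and $\mathcal E(w'',\xi^{T_2})$ independently and concatenate their outputs.

For $w=k_1\cdots k_m$, the output consists of pairs $(A_r,B_r)$, $1\le r\le m$, and units $u^0,\dots,u^m$. We write $\mathrm E_w$ for expectation when the experiment starts at level 1. Let $D_k^{a,b}F(u)$ be the value of $F$ with $u_k$ set to $a$, minus its value with $u_k$ set to $b$. Abbreviate $D_{(r)}=D_{k_r}^{A_r,B_r}$.

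**Theorem 1.** *For regular $(M,z)$,*

$$\mathrm{Cov}(X,Y\mid z)=\sum_{\emptyset\ne w\in\mathcal W_1}2^{-m}\,\mathrm E_w\Big[D_{(1)}X(u^0)\Big(\prod_{r=1}^{m-1}D_{(r)}D_{(r+1)}\Lambda(u^r)\Big)D_{(m)}Y(u^m)\Big],\tag{4}$$

*where $m$ is the length of $w$.*

A word describes a relay. $U_{k_1}$ affects $X$, the evidence ties each $U_{k_r}$ to the next, and $U_{k_m}$ affects $Y$. For $Z=\emptyset$ only one-letter words survive, and Eq. 4 is a familiar resampling identity [cf. Chatterjee, 2008]. If $X,Y$ are increasing in $u$ and $\Lambda$ is supermodular, every summand is non-negative. Eq. 4 is then an exact form of the FKG inequality [Fortuin *et al.*, 1971].

## 4 DECOMPOSING RELATIONS ALONG TREK CHAINS

We next resolve each factor of Eq. 4 into directed paths. A *leg* is a directed path in $G_z$ that starts at an exogenous variable, its *source*. Fix any order on the legs. The following definition applies the path-specific interventions of Avin *et al.* [2005] to exogenous sources, as Zhang and Bareinboim [2018] do.

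**Definition 4 (Leg-Specific Response).** An *assignment* $\eta$ for a node $N$ gives each leg ending at $N$ a value in the domain of its source. If $N$ is exogenous, $N[\eta]$ is the value of its trivial leg. Otherwise, $N[\eta]$ is the mechanism of $N$ evaluated with parents in $Z$ set to $z$ and every other parent $N'$ set to $N'[\eta']$. Here $\eta'(g)$ is the value that $\eta$ gives to $g$ extended by $N'\to N$. For $N=Z_i$, we use $\log L_i$ in place of the mechanism and write $\Lambda_i[\eta]$.

We identify a unit $u$ with the assignment that gives $u_k$ to every leg from $U_k$. Let $g$ be a leg from $U_k$ to $N$. Among the legs from $U_k$ to $N$, give $b$ to those before $g$ and $a$ to those after $g$. Let $D_g^{a,b}$ be the response when $g$ carries $a$, minus the response when $g$ carries $b$. These differences telescope:

$$\sum_{g\text{ from }U_k\text{ to }N}D_g^{a,b}=D_k^{a,b}.\tag{5}$$

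Operators for different sources act on disjoint arguments, so they commute.

**Definition 5 (Trek Chain).** A *trek chain* is a sequence $\tau=((g_1,h_1),\dots,(g_m,h_m))$ of pairs of legs, $m\ge1$, such that:

- $g_r$ and $h_r$ have the same source $U_{k_r}$, and $w=k_1\cdots k_m$ is admissible;
- $g_1$ ends at $X$, and $h_m$ ends at $Y$;
- for $r<m$, the legs $h_r$ and $g_{r+1}$ end at a common $Z_{i_r}\in Z$.

The chain is *simple* if $k_1,\dots,k_m$ are distinct.

**Definition 6 (Chain-Specific Covariance).** With $D_{g_r}$ and $D_{h_r}$ both taken at $(A_r,B_r)$, let

$$\mathrm{Cov}_\tau=2^{-m}\,\mathrm E_w\Big[D_{g_1}X[u^0]\Big(\prod_{r=1}^{m-1}D_{h_r}D_{g_{r+1}}\Lambda_{i_r}[u^r]\Big)D_{h_m}Y[u^m]\Big].$$

Call an edge *inert* if the mechanism at its head ($L_i$, if the head is $Z_i$) does not depend on its tail.

**Property 1.** *If the value on some leg of $\tau$ never affects the response at the end of that leg, then $\mathrm{Cov}_\tau=0$. In particular, this holds if $\tau$ contains an inert edge.*

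**Theorem 2.** *For regular $(M,z)$, we have $\mathrm{Cov}(X,Y\mid z)=\sum_\tau\mathrm{Cov}_\tau$, a finite sum over all trek chains.*

These terms have the multiplicative structure of Wright's rule. When the value on one leg is switched, exactly one input changes at each node along it. For an edge $e$ of the leg, let the *slope* $\lambda_e$ be the change at its head divided by the change at its tail. We set $0/0=0$ throughout.

The legs $h_r$ and $g_{r+1}$ have different sources and a common end. Let the *collider* $C_r$ be the first node of their longest common terminal segment. They enter $C_r$ through different parents. Let $s,s'$ be the values that $h_r$ delivers to $C_r$ when it carries $A_r,B_r$. Let $t,t'$ be the values that $g_{r+1}$ delivers when it carries $A_{r+1},B_{r+1}$. Write $\Phi$ for $\Lambda_{i_r}$ as a function of these two inputs, with everything else held as in Def. 6. The *collider coefficient* is

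$$\kappa_r=\frac{\Phi(s,t)-\Phi(s',t)-\Phi(s,t')+\Phi(s',t')}{(s-s')(t-t')}.\tag{6}$$

**Theorem 3 (Product Form).** *For regular $(M,z)$ and every trek chain $\tau$,*

$$\mathrm{Cov}_\tau=\mathrm E_w\Big[\prod_{r=1}^m\frac{(A_r-B_r)^2}{2}\ \prod_e\lambda_e\ \prod_{r=1}^{m-1}\kappa_r\Big].\tag{7}$$

*Here $e$ runs, with multiplicity, over the edges of $g_1$ and $h_m$, and over those edges of $h_r$ and $g_{r+1}$ that precede their edges into $C_r$.*

If $C_r\in Z$, the numerator of Eq. 6 is a log cross-product ratio of the likelihood. This interaction is known to govern the bias at a single collider [Wellman and Henrion, 1993; Shahar and Shahar, 2017]. Eq. 7 shows how such interactions compose in an arbitrary diagram.

**Corollary 1.** *Suppose the mechanisms are monotone along the edges $e$ in Eq. 7, and each $\kappa_r$ has a constant weak sign. Then $\mathrm{Cov}_\tau$ is zero or has the product of these signs.*

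Signed diagrams [VanderWeele and Robins, 2010] give the sign of a total association when the relevant paths agree. Corol. 1 signs the individual terms, whether or not they agree.

## 5 NON-PARAMETRIC CONDITIONAL PATH ANALYSIS

It remains to group trek chains by open paths. A chain spells out a walk from $X$ to $Y$, which goes up $g_1$, down $h_1$, up $g_2$, and so on. To *cut* a walk at a node is to delete the portion between the first and last occurrences of that node.

Cutting $\tau$ at $U_1,\dots,U_n$, in this order, gives a simple chain $\bar\tau$. We then cut at the endogenous nodes, in a fixed topological order, and call the result $\rho(\tau)$.

**Lemma 1.** *$\rho(\tau)$ is a path from $X$ to $Y$ that is open given $Z$ in the subgraph formed by the edges of $\tau$. Every path in $\Pi(X,Y|Z)$ is the image under $\rho$ of a simple chain.*

**Definition 7 (Path-Specific Conditional Covariance).** For $l\in\Pi(X,Y|Z)$,

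$$\mathrm{Cov}_l(X,Y\mid z)=\sum_{\tau:\,\rho(\tau)=l}\mathrm{Cov}_\tau .$$

We can now state the main result.

**Theorem 4 (Conditional Path-Specific Decomposition).** *Let $M$ be semi-Markovian, let $Z$ be any set of endogenous variables other than $X,Y$, and let $(M,z)$ be regular. Then*

$$\mathrm{Cov}(X,Y\mid z)=\sum_{l\in\Pi(X,Y|Z)}\mathrm{Cov}_l(X,Y\mid z).\tag{8}$$

*Moreover, $\mathrm{Cov}_l(X,Y\mid z)=0$ whenever $l$ is no longer an open path after the inert edges are deleted from $G$.*

A term therefore vanishes if an edge of its path is inert. It also vanishes if a collider of the path reaches $Z$ only through inert edges, even though those edges may lie off the path.

For $Z=\emptyset$, Eq. 8 decomposes the same quantity over the same paths as Thm. 5 of Zhang and Bareinboim [2018]. In non-linear models the individual terms differ from theirs, since ours involve no $x^*$ and obey Thm. 3. As in their theorem, the terms may depend on the chosen orders. Averaging over all orders removes this dependence and preserves Thm. 4.

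**Corollary 2.** *Thm. 4 also holds for $\mathrm{Cov}(\phi(X),\psi(Y)\mid z)$, for all measurable $\phi,\psi$ of polynomial growth. For discrete $X$ and values of positive conditional probability, it thus decomposes $\mathrm E[Y|x_1,z]-\mathrm E[Y|x_0,z]$ over the open paths. For discrete $X,Y$, it decomposes $P(x,y|z)-P(x|z)P(y|z)$.*

Deterministic selection violates (R3). The decomposition survives, with signed weights.

**Theorem 5.** *Assume (R1) and (R2). Suppose that $P(z)>0$ and that the $L_i$ are probabilities, which may vanish. Let $d=2q+1$ and $p_j=\mathrm E\prod_i(L_i(U)+j)$, with $U$ drawn from $\prod_kP_k$. For $j\ge1$, let $\mathrm{Cov}_l^{(j)}$ be the term of Def. 7 computed with $L_i+j$ in place of each $L_i$. Then both conclusions of Thm. 4 hold for the terms*

$$\sum_{j=1}^{d}(-1)^{j-1}\binom dj\Big(\frac{p_j}{p_0}\Big)^2\mathrm{Cov}_l^{(j)} .$$

Appendix 2.3 shows that two restrictions above are necessary. The product form cannot be kept when likelihoods vanish, and the sign rule cannot be lifted from chains to paths.

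## 6 IDENTIFYING THE CONDITIONAL DECOMPOSITION

The terms of Eq. 8 are counterfactual, so we ask when data determine them. In a Markovian model, each mechanism induces a kernel $P(v\mid pa)$. The *quantile model* $M^*$ has uniform noises on $(0,1)$ and uses the left-continuous quantile functions of these kernels as mechanisms. This is a standard construction [cf. Rosenblatt, 1952].

**Theorem 6.** *Let $M$ be Markovian, with an arbitrary diagram.*

*(a) Suppose $(M,z)$ is regular, the noises have closed domains, and each mechanism is non-decreasing and left-continuous in its noise, as with additive noise. Then every $\mathrm{Cov}_\tau$ takes the same value in $M$ and $M^*$. It is thus determined by the kernels, including the $L_i$.*

*(b) Suppose the endogenous domains are finite and their joint distribution $P$ is strictly positive. With no assumption on the mechanisms, the terms computed in $M^*$ are functions of $P$ and satisfy both conclusions of Thm. 4 for $M$.*

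In (b), the terms of $M^*$ form an identified decomposition. We do not claim that they equal those of $M$ outside the setting of (a).

We turn to linear models, with private noises entering with coefficient 1. For a leg, path or chain, let $\alpha^{(\cdot)}$ denote the product of its edge coefficients, counted with multiplicity.

**Theorem 7.** *Let $M$ be linear and semi-Markovian.*

*(a) If $Z=\emptyset$ and all variances are finite, then $\mathrm{Cov}_l(X,Y)=\alpha^l\,\mathrm{Var}(N)$, where $N$ is the node of $l$ into which no edge of $l$ points.*

*(b) Let $Z$ be arbitrary, and let the exogenous variables be Gaussian with positive variances. Write $\omega_i$ for the variance of the private noise of $Z_i$. For every simple chain $\gamma$,*

$$\sum_{\tau:\,\bar\tau=\gamma}\mathrm{Cov}_\tau=(-1)^{m-1}\,\alpha^\gamma\,\frac{\det\mathrm{Cov}\big((U_{k_1},\dots,U_{k_m})\mid z\big)}{\omega_{i_1}\cdots\omega_{i_{m-1}}},\tag{9}$$

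*where $m$, $k_r$ and $i_r$ refer to $\gamma$. Hence $\mathrm{Cov}_l(X,Y\mid z)$ is the sum of Eq. 9 over the simple chains with $\rho(\gamma)=l$. It depends on neither the numbering of the exogenous variables nor the order of the legs.*

Part (a) is Wright's rule, and part (b) yields Eq. 1 in the selection model (Appendix 2.1). The right side of Eq. 9 refines the path weights of Jones and West [2005], applied to the posterior of the exogenous variables. The content of (b) is that the non-parametric terms reduce to these weights.

**Corollary 3.** *In the linear model with standard normal exogenous variables, for almost every choice of coefficients, $\mathrm{Cov}_l(X,Y\mid z)\ne0$ for all $l\in\Pi(X,Y|Z)$.*

So the paths that can contribute to Eq. 8 are exactly the d-connecting ones.

## 7 CONCLUSIONS

We extended non-parametric path analysis from marginal covariances to arbitrary conditioning sets (Thms. 4-5). In regular models, the terms are built from slopes and collider interactions (Thm. 3). They have identified versions in Markovian models and closed forms in linear Gaussian ones (Thms. 6-7). The number of chains can be doubly exponential in $n$, and we make no claim of efficient computation. Identification under unobserved confounding is also left open.

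---

# Supplemental Material

## 1 PROOFS

We begin with a lemma that justifies all interchanges of sums and integrals.

**Lemma 2.** *For regular $(M,z)$, every variable drawn in $\mathcal E(w,\xi)$ has finite moments of all orders, each bounded by a polynomial in $|\xi|$. Here $|\xi|$ is the largest absolute value of a support point of a factor of $\xi$.*

*Proof.* Write $|u|$ for the maximum norm. By (R2) and (R3), $\Lambda$ is bounded above and $|\Lambda(u)|\le c(1+|u|)^b$ for some constants $b,c$. By Jensen's inequality and (R1), the normalizing constant of $\mu_\xi$ is at least $\exp(-c_1(1+|\xi|)^b)$. So the density of $\mu_\xi$ relative to $\prod_{j\ge k}P_j$ is at most $e^{R}$, where $R=c_2(1+|\xi|)^b$. Markov's inequality and (R1) give

$$\mu_\xi(|u|>r)\le c_3e^{R-r^\epsilon}\le c_3e^{-r^\epsilon/2}\qquad\text{for }r^\epsilon\ge2R.$$

Each moment of $\mu_\xi$ is therefore bounded by a polynomial in $|\xi|$. The experiment makes finitely many draws, and its contexts are supported on earlier draws and support points of $\xi$. Induction over the draws finishes the proof. □

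*Proof of Theorem 1.* For $F,H$ of polynomial growth, write

$$\langle F\rangle_\xi=\int F_\xi\,d\mu_\xi,\qquad \mathcal C_\xi(F,H)=\mathrm{Cov}_{\mu_\xi}(F_\xi,H_\xi).$$

Let $I_{w,\xi}(F,H)$ be the summand of Eq. 4 with $F,H$ in place of $X,Y$, computed under $\mathcal E(w,\xi)$. We prove by downward induction on $k$ that, for all $\xi$ of level $k$ and all such $F,H$,

$$\mathcal C_\xi(F,H)=\sum_{\emptyset\ne w\in\mathcal W_k}I_{w,\xi}(F,H).\tag{10}$$

By Eq. 2, the theorem is the case $k=1$. For $k=n+1$, both sides are zero.

Let $k\le n$. Under $\mu_\xi$, the law of $(u_{k+1},\dots,u_n)$ given $u_k=a$ is $\mu_{\xi\otimes\delta_a}$. Put $f(a)=\langle F\rangle_{\xi\otimes\delta_a}$ and $h(a)=\langle H\rangle_{\xi\otimes\delta_a}$. With $A,B$ as in Def. 3, the law of total covariance gives

$$\mathcal C_\xi(F,H)=\mathrm E\,\mathcal C_{\xi\otimes\delta_A}(F,H)+\tfrac12\mathrm E\big[(f(A)-f(B))(h(A)-h(B))\big].\tag{11}$$

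By the induction hypothesis and step 2 of Def. 3, the first term is the sum of $I_{w,\xi}(F,H)$ over non-empty $w\in\mathcal W_{k+1}$.

For the second term, fix $A,B$ and put $D=D_k^{A,B}$. The functions $F_{\xi^t}$ and $\Lambda_{\xi^t}$ are affine in $t$, with derivatives $(DF)_{\xi^t}$ and $(D\Lambda)_{\xi^t}$. Since $e^{\Lambda_{\xi^t}}$ is uniformly bounded and the other factors grow polynomially, we may differentiate under the integral sign. The quotient rule gives

$$\frac{d}{dt}\langle F\rangle_{\xi^t}=\langle DF\rangle_{\xi^t}+\mathcal C_{\xi^t}(F,D\Lambda).$$

Integrate over $[0,1]$, and apply the induction hypothesis at the context $\xi^t$, which has level $k+1$. Doing the same for $H$, we obtain

$$f(A)-f(B)=\int_0^1\Big(\langle DF\rangle_{\xi^t}+\sum_{\emptyset\neq w'\in\mathcal W_{k+1}}I_{w',\xi^t}(F,D\Lambda)\Big)dt,$$

$$h(A)-h(B)=\int_0^1\Big(\langle DH\rangle_{\xi^t}+\sum_{\emptyset\neq w''\in\mathcal W_{k+1}}I_{w'',\xi^t}(D\Lambda,H)\Big)dt.$$

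In each line, assign the first summand to the empty word, in accordance with step 1 of Def. 3. Multiply the two lines, halve, and average over $A,B$. By step 3, the pair $(w',w'')$ contributes exactly $I_{w'kw'',\xi}(F,H)$. Eq. 3 now gives Eq. 10.

If $Z=\emptyset$, then $\Lambda=0$ and $f(A)-f(B)=\langle DF\rangle_{\xi^t}$ holds directly. Square integrability then suffices, by the Cauchy–Schwarz inequality. □

*Proof of Property 1.* The factor of Def. 6 that contains the operator of that leg is identically zero. In the recursion of Def. 4, the value on a leg reaches the response only through the successive edges of that leg. So an inert edge stops it. □

*Proof of Theorem 2.* Substitute $\Lambda=\sum_i\Lambda_i$ in Eq. 4, and expand every difference operator by Eq. 5. The telescoping in Eq. 5 holds whatever values the legs from other sources carry. It therefore applies to both operators in $D_{(r)}D_{(r+1)}\Lambda_i$, because adjacent letters of an admissible word differ.

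A term of the expansion chooses $g_1$, $h_m$ and the triples $(h_r,i_r,g_{r+1})$. Such a choice is a trek chain with word $w$. Leg-specific responses grow polynomially, so each term is integrable by Lem. 2. □

*Proof of Theorem 3.* Take two assignments that differ only on a leg $g$, where they equal $a$ and $b$. At each node of $g$, the recursion of Def. 4 gives the same values to all inputs except the one arriving along $g$. So the change at the head of an edge $e$ of $g$ is $\lambda_e$ times the change at its tail. This remains true when the latter change is zero. Hence

$$D_{g_1}X=(A_1-B_1)\prod_{e\in g_1}\lambda_e,$$

and likewise for $D_{h_m}Y$.

Now consider the four assignments in $D_{h_r}D_{g_{r+1}}\Lambda_{i_r}$. They differ only on $h_r$ and $g_{r+1}$. The input that $h_r$ delivers to $C_r$ is computed from legs that enter the common segment through the same edge as $h_r$. The leg $g_{r+1}$ is not among them, so this input does not depend on the value on $g_{r+1}$. The symmetric statement also holds. Therefore

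$$D_{h_r}D_{g_{r+1}}\Lambda_{i_r}=\kappa_r(s-s')(t-t').$$

By the first paragraph, $s-s'$ is $A_r-B_r$ times the preceding slopes on $h_r$. Similarly, $t-t'$ is $A_{r+1}-B_{r+1}$ times those on $g_{r+1}$. Each $A_r-B_r$ occurs twice in the full product, once for $g_r$ and once for $h_r$. □

*Proof of Corollary 1.* Each $\lambda_e$ is zero or a difference quotient of a monotone function. So the integrand of Eq. 7 has the stated weak sign. □

*Proof of Lemma 1.* **Openness.** We use the standard shortening of open walks. Consider the following property of a walk: every occurrence of a node of $Z$ is a collider, and every collider has a directed path to $Z$, possibly of length zero, made of edges of $\tau$. The walk of $\tau$ has this property, because $G_z$ has no edges out of $Z$.

A cut at a repeated node $N$ can change the status only of the surviving occurrence of $N$. If $N\in\{X,Y\}$, the survivor is an endpoint. If $N\in Z$, both retained edges point into $N$, so the survivor is a collider.

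Otherwise, suppose the survivor is a collider. Then the old walk enters the first occurrence of $N$ along an arrow. Follow it from there for as long as its edges point forward. By acyclicity, this stops before the last occurrence of $N$. It stops at a collider of the old walk, so $N$ has a directed path to $Z$ made of edges of $\tau$.

The property is thus preserved. After all cuts no node is repeated, which proves the first claim.

**Surjectivity.** Let $l$ be open. At each collider, insert a round trip along a shortest directed path to $Z$. The colliders divide $l$ into collider-free segments. Each segment has a unique node into which none of its edges points, and this node lies outside $Z$. If it is endogenous, insert a round trip to its private noise. The result is the walk of a simple chain $\gamma$.

Cuts at exogenous nodes leave $\gamma$ unchanged. We claim that the cut at an endogenous node $N$ removes exactly the round trip inserted at $N$, if there is one. By induction, the trips inserted at earlier nodes are already gone. A trip inserted at a later node contains only that node and its descendants or private noise, so it avoids $N$. This proves the claim, and $\rho(\gamma)=l$. □

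*Proof of Theorem 4.* By Lem. 1, the sets $\rho^{-1}(l)$, $l\in\Pi(X,Y|Z)$, partition the trek chains. Eq. 8 follows from Thm. 2.

Suppose $\rho(\tau)=l$ and $\tau$ has no inert edge. By Lem. 1, $l$ remains an open path after the inert edges are deleted. So under the stated hypothesis, every chain in $\rho^{-1}(l)$ has an inert edge, and Prop. 1 applies. □

*Proof of Corollary 2.* Eq. 10 holds for $F=\phi(X)$ and $H=\psi(Y)$. The proofs of Thms. 2 and 4 apply with $\phi(X[\eta])$ and $\psi(Y[\eta])$ in Def. 6. For the first contrast, let $\psi$ be the identity and $\phi=1_{\{x_1\}}/P(x_1|z)-1_{\{x_0\}}/P(x_0|z)$. For the second, use indicators. □

*Proof of Theorem 5.* Let $L^{t}=\prod_i(L_i+t)$. With expectations under $\prod_kP_k$, put

$$Q(t)=\mathrm E[L^t]\,\mathrm E[XYL^t]-\mathrm E[XL^t]\,\mathrm E[YL^t].$$

By Bayes' rule, $Q(0)=p_0^2\,\mathrm{Cov}(X,Y\mid z)$. For $j\ge1$, the functions $L_i+j$ satisfy (R3) and have the same inert edges as the $L_i$. The proof of Thm. 4 never uses that likelihoods are normalized. Hence $Q(j)=p_j^2\sum_l\mathrm{Cov}_l^{(j)}$, and each $\mathrm{Cov}^{(j)}_l$ has the vanishing property of Thm. 4.

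$Q$ is a polynomial of degree at most $2q$, so its $d$-th finite difference is zero:

$$Q(0)=\sum_{j=1}^d(-1)^{j-1}\binom djQ(j).$$

Divide by $p_0^2=P(z)^2>0$. □

*Proof of Theorem 6.* (a) Write $U_k=q_k(U_k^*)$, where $U_k^*$ is uniform and $q_k$ is the quantile function of $P_k$. The log-likelihood and all leg-specific responses depend on the new variables only through the $q_k$. So applying the $q_k$ to the draws maps each experiment of the reparametrized model to the corresponding experiment of $M$. No term changes.

For fixed $pa$, a reparametrized mechanism is a non-decreasing, left-continuous function of a uniform variable, and its value has law $P(\cdot\mid pa)$. The only such function is the quantile function. Thus the reparametrized model has the mechanisms and likelihoods of $M^*$.

(b) Strict positivity makes all kernels, and hence $M^*$, functions of $P$. The model $M^*$ induces $P$. It is regular, because its variables are bounded and each $L_i$ takes finitely many positive values. If a mechanism of $M$ ignores an argument, so does the corresponding quantile function. Apply Thm. 4 to $M^*$. □

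*Proof of Theorem 7.* (a) Each chain is a single trek $(g,h)$ with a source $U_k$, and Def. 6 gives $\alpha^g\alpha^h\mathrm{Var}(U_k)$. The map $\rho$ keeps the parts of $g$ and $h$ from their last common node onward. So $\rho^{-1}(l)$ consists of the two branches of $l$, prefixed by any two legs from a common source to $N$. Summing over these prefixes gives the factor

$$\sum_k\mathrm{Var}(U_k)\Big(\sum_{g\text{ from }U_k\text{ to }N}\alpha^g\Big)^2=\mathrm{Var}(N).$$

(b) **Step 1: chain weights.** The law $\mu$ is Gaussian. Let $\Sigma$ be its covariance matrix, and write $\Sigma_I$ for a principal submatrix, with $\det\Sigma_\emptyset=1$. Put

$$K^{(k)}=(\Sigma_{\{1,\dots,k\}})^{-1},\qquad \sigma_k=1/K^{(k)}_{kk}=\mathrm{Var}_\mu(U_k\mid U_1,\dots,U_{k-1}).$$

Since $\Lambda$ is quadratic, a context of level $k$ affects only the mean of $\mu_\xi$. The $u_k$-marginal therefore always has variance $\sigma_k$. Conditioning successively on the draws gives

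$$\mathrm E_w\prod_r\tfrac12(A_r-B_r)^2=\prod_r\sigma_{k_r}.$$

Up to an additive constant, $\Lambda_i[\eta]=-\big(c_i-\sum_g\alpha^g\eta(g)\big)^2/(2\omega_i)$ for some constant $c_i$. Hence

$$\mathrm{Cov}_\tau=\alpha^{g_1}\alpha^{h_m}\prod_{r<m}\Big(-\frac{\alpha^{h_r}\alpha^{g_{r+1}}}{\omega_{i_r}}\Big)\prod_{r\le m}\sigma_{k_r}.\tag{12}$$

For $j\ne k$, a *link* from $j$ to $k$ is a pair of legs $(h,g)$ from $U_j$ and $U_k$ to a common $Z_i$. Give it the weight $-\alpha^h\alpha^g/\omega_i$. Reading off the coefficient of $u_ju_k$ in $\Lambda$, we see that the links from $j$ to $k$ have total weight $-K^{(n)}_{jk}$.

A *route* is a non-empty word with a link between each two consecutive letters. A chain consists of $g_1$, a route with an admissible word, and $h_m$. Cuts at exogenous nodes act on the route and preserve $g_1$ and $h_m$.

**Step 2: summing over interiors.** Let $i\ne j$ be at most $k$. Consider the routes from $i$ to $j$ whose interior word lies in $\mathcal W_{k+1}$. Weight each by the product of its link weights and the $\sigma$'s of its interior letters. We claim that

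$$\text{their total weight is }-K^{(k)}_{ij}.\tag{13}$$

Step 1 gives this for $k=n$. If it holds for $k$, then by Eq. 3 the total for $k-1$ is $-K^{(k)}_{ij}+K^{(k)}_{ik}\sigma_kK^{(k)}_{kj}$. This equals $-K^{(k-1)}_{ij}$ by the Schur complement formula.

**Step 3: one cut at a time.** Successive loop erasure of this kind was studied for Markov chains by Cao [2022]. Our weights are signed, and we argue algebraically. We use the following identity of Jones and West [2005]. For a positive definite matrix $\Gamma$,

$$\Gamma_{ij}=\sum_{d}\det\Gamma_{\{d_1,\dots,d_s\}}\prod_{t<s}\big(-(\Gamma^{-1})_{d_td_{t+1}}\big),\tag{14}$$

where $d$ runs over the sequences of distinct indices with $d_1=i$ and $d_s=j$.

Call a route *$k$-reduced* if its letters $\le k$ are distinct and each maximal run of letters $>k$ lies in $\mathcal W_{k+1}$. For such a route $\pi$, let $\mathrm{wt}_k(\pi)$ be the product of:

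- its link weights;
- $\sigma_j$ for each occurrence of a letter $j>k$;
- the principal minor of $\Sigma$ on its letters $\le k$.

The $0$-reduced routes are those with admissible words. Apart from the factor $\alpha^{g_1}\alpha^{h_m}$, the weight $\mathrm{wt}_0$ is Eq. 12 and $\mathrm{wt}_n$ is the right side of Eq. 9. The cut at $k$ sends $(k-1)$-reduced routes to $k$-reduced ones. It therefore suffices to show that $\mathrm{wt}_{k-1}$, summed over the preimages of a $k$-reduced route $\pi$, equals $\mathrm{wt}_k(\pi)$.

If $k$ does not occur in $\pi$, then $\pi$ is its own only preimage and the weights agree.

Otherwise write $\pi=\pi'k\pi''$. Let $I$ be the set of its letters below $k$, and let $R=\{1,\dots,k-1\}\setminus I$. The preimages are $\pi$ itself and the routes $\pi'k\,\delta\,k\pi''$ of the following form. The letters of $\delta$ below $k$ are a non-empty sequence $d_1,\dots,d_s$ of distinct elements of $R$. The parts of $\delta$ before $d_1$ and after $d_s$ are arbitrary words of $\mathcal W_{k+1}$. The parts between consecutive $d_t$ are arbitrary words of $\mathcal W_k$.

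Sum over these parts and their links using Eq. 13. Factor out the link weights of $\pi$ and the $\sigma$'s of its letters $>k$. What remains is

$$\sigma_k\det\Sigma_I+\sigma_k^2\sum_dK^{(k)}_{kd_1}K^{(k)}_{d_sk}\,\det\Sigma_{I\cup d}\prod_{t<s}\big(-K^{(k-1)}_{d_td_{t+1}}\big).\tag{15}$$

Let $\Gamma=\mathrm{Cov}_\mu(U_R\mid U_I)$. Then $\Gamma^{-1}=K^{(k-1)}_{RR}$ and $\det\Sigma_{I\cup d}=\det\Sigma_I\det\Gamma_d$. By Eq. 14, Eq. 15 equals

$$\det\Sigma_I\,\big(\sigma_k+\sigma_k^2K^{(k)}_{kR}\,\Gamma\,K^{(k)}_{Rk}\big).$$

Under $\mu$, the regression of $U_k$ on $U_1,\dots,U_{k-1}$ has coefficients $-\sigma_kK^{(k)}_{kj}$ and residual variance $\sigma_k$. By the law of total variance, the bracket is $\mathrm{Var}_\mu(U_k\mid U_I)$. So Eq. 15 equals $\det\Sigma_{I\cup\{k\}}$, as required.

This proves Eq. 9. The remaining claims follow from $\rho(\tau)=\rho(\bar\tau)$. □

*Proof of Corollary 3.* By Eq. 9, $\mathrm{Cov}_l$ is a rational function of the free coefficients. At the origin, every determinant in Eq. 9 equals 1. By Lem. 1, some simple chain maps to $l$. Consider those for which $\alpha^\gamma$ has the least degree. The part of the Taylor series of $\mathrm{Cov}_l$ in that degree is the sum of $(-1)^{m-1}\alpha^\gamma$ over these chains.

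The coefficients of edges into $Z$ have total degree $2(m-1)$ in $\alpha^\gamma$. Equal monomials therefore carry equal signs and cannot cancel. So $\mathrm{Cov}_l$ is a non-zero rational function, and its zero set has measure zero. There are finitely many $l$. □

## 2 EXAMPLES

### 2.1 THE SELECTION MODEL

Take $U_1=U_X$ and $U_2=U_Y$. There are three chains, all simple, with walks

$$\begin{aligned}\tau_1&:\ X\leftarrow U_X\to X\to Y,\\ \tau_2&:\ X\leftarrow U_X\to X\to Y\to S\leftarrow Y\leftarrow U_Y\to Y,\\ \tau_3&:\ X\leftarrow U_X\to X\to S\leftarrow Y\leftarrow U_Y\to Y.\end{aligned}$$

The first two reduce to $X\to Y$, and the third to $X\to S\leftarrow Y$.

In the linear case, put $v=\mathrm{Var}(S)$. Then $\mathrm{Var}(U_X|s)=(1+\alpha_{SY}^2)/v$ and $\det\mathrm{Cov}((U_X,U_Y)|s)=1/v$. Eq. 9 gives the three values

$$\alpha_{YX}(1+\alpha_{SY}^2)/v,\qquad-\alpha_{YX}\alpha_{SY}^2/v,\qquad-\alpha_{SX}\alpha_{SY}/v.$$

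Grouping them by path yields Eq. 1.

Now let $X=U_X$ be binary, with arbitrary regular mechanisms for $Y$ and $S$. Write $\Lambda(x,y)=\log P(s|x,y)$ and $Y^t=tY_1+(1-t)Y_0$. Let $\mathrm E_t$ and $\mathrm{Cov}_t$ refer to the law of $U_Y$ reweighted by $\exp\{t\Lambda(1,Y_1)+(1-t)\Lambda(0,Y_0)\}$. Define

$$\Delta_X=\tfrac12\sum_{x=0,1}\big(\Lambda(1,Y_x)-\Lambda(0,Y_x)\big),\qquad\Delta_Y=\tfrac12\sum_{x=0,1}\big(\Lambda(x,Y_1)-\Lambda(x,Y_0)\big).$$

Only the pairs $(A_1,B_1)=(1,0)$ and $(0,1)$ contribute to Def. 6. Summing over them gives

$$\mathrm{Cov}_{X\to Y}=\mathrm{Var}(X|s)\int_0^1\big(\mathrm E_t[Y_1-Y_0]+\mathrm{Cov}_t(\Delta_Y,Y^t)\big)\,dt,$$

$$\mathrm{Cov}_{X\to S\leftarrow Y}=\mathrm{Var}(X|s)\int_0^1\mathrm{Cov}_t(\Delta_X,Y^t)\,dt.$$

The first term vanishes if $Y_1=Y_0$. The second vanishes if $P(s|x,y)$ is a function of $x$ times a function of $y$.

### 2.2 A BASELINE CAN REVERSE A SIGN

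Let $W=U_W$ and $U_X$ be independent fair bits. Set $X=2$ if $W=1$, and $X=U_X$ otherwise. Let $Y=(16-15W)X$, so that $Y$ is strictly increasing in $X$ for every unit.

At $x^*=0$, the term of Zhang and Bareinboim [2018] for $X\to Y$ is

$$\mathrm{Cov}(X,Y-Y_{x^*})=6-\tfrac54\cdot5=-\tfrac14.$$

In contrast, all slopes on the treks that reduce to $X\to Y$ are non-negative. The term of Def. 7 is therefore non-negative, by Corol. 1.

### 2.3 LIMITS OF THE PRODUCT FORM

**Positivity is needed.** Let $X,Y,W$ be independent fair bits, and let $Z$ have these three parents. Suppose the likelihood factorizes in any two of them whenever the third is fixed. If it is positive, every $\kappa_r$ is zero. Every chain here has a collider, so Thms. 2-3 give $\mathrm{Cov}(X,Y\mid z)=0$.

For $Z=1\{X=Y=W\}$, the likelihood of $Z=1$ factorizes in the same way, yet $\mathrm{Cov}(X,Y\mid Z=1)=1/4$. So no formula whose collider factors vanish under pairwise factorization can cover zero likelihoods.

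**Signs belong to chains.** With standard normal errors, let

$$X=U_X,\qquad W=U_W,\qquad Y=X+3W+U_Y,\qquad Z=Y-2W+U_Z.$$

The only path from $X$ to $Y$ is the edge $X\to Y$, whose coefficient is $+1$. However, $\mathrm{Cov}(X,Z)=1$, $\mathrm{Cov}(Y,Z)=5$ and $\mathrm{Var}(Z)=4$, so

$$\mathrm{Cov}(X,Y\mid z)=1-\tfrac54=-\tfrac14.$$

Every decomposition over paths must give this edge a negative term. No such decomposition can therefore obey a sign rule based only on the edges of the path.
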